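\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of Benign Overfitting by Implicit Regularization\\ in Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that fits noisy labels exactly can still predict well. Zhou and Ge (2023) proved that this happens in sparse linear regression when gradient descent is run on the parametrization $\beta=v+\lambda(w^{\odot2}-u^{\odot2})$. Their proof follows the signal and the noise through several stages of training. In this work, we give a short, self-contained proof of their theorem with no stages. We show that a nearly interpolating iterate satisfies a relaxed form of the optimality condition of a Lasso problem, after which one inner product bounds the test loss. The proof covers discrete gradient descent with the original step sizes and number of iterations. It needs neither their restriction $n\le\widetilde O(d^{2/3})$ nor a lower bound on the nonzero coefficients. For Gaussian data and a different choice of $\lambda$, it also gives the optimal rate for an interpolator up to a constant factor.
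\end{abstract}

\section{Introduction}

An estimator overfits \emph{benignly} if it interpolates noisy training data and yet has small test loss. A basic setting in which to study this is linear regression,
\[
y=\beta^{*\top}x+\xi,
\]
with $n$ samples, isotropic inputs in dimension $d\gg n$, noise of variance $\sigma^2$, and an $s$-sparse target $\beta^*$.

The two most familiar interpolators do poorly here. The one of least $\ell_2$ norm loses most of the signal, and the one of least $\ell_1$ norm is too sensitive to the noise. \citet{muthukumar2020harmless} obtained a good interpolator by first computing a sparse estimate and then fitting its residual with least $\ell_2$ norm. \citet{zhou2023implicit} showed that implicit regularization can achieve the same effect: gradient descent on the squared loss of the model
\begin{equation}\label{eq:model}
\beta=v+\lambda(w^{\odot2}-u^{\odot2})
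\end{equation}
reaches an interpolator whose test loss is nearly optimal.

Their proof, the only one we know, describes the whole trajectory. It divides training into three phases, each with its own induction. It tracks three-term decompositions of $v$ and $X^\top Xv$, where $X$ is the data matrix, and it estimates the growth of each signal coordinate. This takes more than a dozen lemmas. In this paper, we ask how much of that description the theorem needs.

\subsection{Our Result and Technique}

We show that very little of it is needed, by deriving the following from three short lemmas.

\begin{theorem}[Informal]
Under the data assumption and parameter choices of \citet{zhou2023implicit}, gradient descent on \eqref{eq:model} drives the training loss to $0$ geometrically, and all sufficiently late iterates satisfy
\[
\norm{\beta-\beta^*}_2=O\left(\sigma\sqrt s\,\log^2(d)\left(\sqrt{\frac{\log d}{n}}+\sqrt{\frac nd}\right)\right).
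\]
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. The same lemmas give a sharper bound for Gaussian data in Theorem~\ref{thm:gauss}.

The main observation is that $v$ adds up the same gradients that act multiplicatively on $w$ and $u$. So $v$ is, up to scaling and a small error, the logarithm of $w/w^{(0)}$ and of $u^{(0)}/u$. This has two consequences. First, a crude bound on $w$ and $u$ gives a sharp bound on $\norm{v}_\infty$. Second, wherever the second-order term of \eqref{eq:model} is not negligible, $v$ is large and has the same sign. Thus $v$ behaves like a scaled subgradient of the $\ell_1$ norm, and it lies in the row space of $X$. These are the properties used in the textbook analysis of the Lasso.

As a result, optimization and statistics separate. Our analysis of gradient descent is an induction on one scalar, and never mentions $\beta^*$, sparsity or noise. Our analysis of the test loss looks at one iterate, and never mentions time.

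\subsection{Related Works}

The model and the main theorem are due to \citet{zhou2023implicit}, who also observed that the linear term makes the residual contract at rate $\eta d/n$ for step size $\eta$. Our contribution is the reduction to the Lasso argument and the improvements that follow from it. We list below the background and the ideas we borrow. The proof of Theorem~\ref{thm:main} does not rely on any cited result.

\paragraph{Minimum-norm interpolators}
See \citet{bartlett2020benign} and \citet{hastie2022surprises} for the least $\ell_2$ norm interpolator. For the least $\ell_1$ norm interpolator on Gaussian data, the squared error decays only like $\sigma^2/\log(d/n)$ \citep{wang2022tight}.

\paragraph{Hybrid model and the Lasso}
The idea of pairing a sparse estimate with a least $\ell_2$ norm correction comes from \citet{muthukumar2020harmless}. Lemma~\ref{lem:lasso} adapts the standard cone and restricted eigenvalue argument \citep{bickel2009simultaneous}. The Lasso problem behind it has whitened rows, like the preconditioned Lasso of \citet{jia2012preconditioning}.

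\paragraph{Reparametrization and mirror descent}
The exponential form of $w$ and $u$ under gradient flow is well known \citep{woodworth2020kernel}, and is an instance of the equivalence with mirror descent studied by \citet{li2022implicit}. \citet{even2023sgd} analyzed the correction caused by a finite step size, of which Lemma~\ref{lem:align} uses an elementary version. Zhou and Ge point out that the results of \citet{li2022implicit} describe the bias of their model without directly bounding its test loss. Our proof supplies that step.

\paragraph{Convergence of overparametrized models}
The potential in Lemma~\ref{lem:conv}, which trades parameter movement against decrease of the residual, is modeled on that of \citet{oymak2019overparameterized}.

\section{Preliminary}

This section recalls the setting of \citet{zhou2023implicit}.

\paragraph{Notation}
We write $\odot$ for the entrywise product, $w^{\odot2}=w\odot w$, and $\mathbf 1$ for the all-ones vector. The restriction of a vector $h$ to a set $A$ of coordinates is $h_A$. The symbols $\widetilde O,\widetilde\Omega$ suppress constants and logarithmic factors. When $X$ has full row rank, $X^\dagger=X^\top(XX^\top)^{-1}$, and $P=X^\dagger X$ is the orthogonal projection onto the row space of $X$.

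\paragraph{Target function and data}
We observe $X\in\R^{n\times d}$ and $y=X\beta^*+\xi\in\R^n$. The support $S$ of $\beta^*$ has size $s\ge1$. Throughout, $\norm{\beta^*}_\infty=O(1)$ and the noise level satisfies $0<\sigma=O(1)$.

\paragraph{Learner model, loss and algorithm}
For $\beta$ as in \eqref{eq:model}, let $r=X\beta-y$ and $g=X^\top r/n$. The training loss is $L=\norm{r}_2^2/(2n)$, and the test loss is measured by $\norm{\beta-\beta^*}_2$. Gradient descent with step size $\eta>0$ starts at $v^{(0)}=0$ and $w^{(0)}=u^{(0)}=\alpha\mathbf 1$, where $\alpha>0$. Marking the next iterate by $+$, it reads
\begin{equation}\label{eq:gd}
v^+=v-\eta g,\qquad w^+=(\mathbf 1-2\eta\lambda g)\odot w,\qquad u^+=(\mathbf 1+2\eta\lambda g)\odot u.
\end{equation}
We use the abbreviations
\[
\ell=\log\frac1\alpha,\qquad
\rho=\sigma\sqrt{\frac{\log d}{n}}+\sigma\sqrt{\frac nd},\qquad
T(\eps)=\frac{4n}{\eta d}\log\frac{n}{\alpha\eps}.
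\]

\paragraph{Properties of the input data}
The hypothesis on the data is Assumption~1 of \citet{zhou2023implicit}.

\begin{definition}[RIP]
The matrix $X/\sqrt n$ is $(k,\delta)$-RIP if $\big|\norm{Xh}_2^2/n-\norm{h}_2^2\big|\le\delta\norm{h}_2^2$ whenever $h$ has at most $k$ nonzero entries.
\end{definition}

\begin{assumption}\label{as:data}
The matrix $X/\sqrt n$ is $(s+1,\delta)$-RIP, where $\delta\le c_\delta(1+n/\sqrt{d\log d})^{-1}s^{-3/2}\log^{-3}(d)$ for a small constant $c_\delta$. In addition,
\begin{gather*}
\norm{\xi}_2=O(\sigma\sqrt n),\qquad
\norm{X^\top\xi}_\infty=O(\sigma\sqrt{n\log d}),\qquad
\norm{X^\top\xi}_2=O(\sigma\sqrt{dn}),\\
\norm{X^\top a}_\infty=O(\sqrt n\,\norm{a}_2)\ \text{ for all }a\in\R^n,\qquad
\norm{XX^\top/d-I}_{\rm op}=O(\sqrt{n/d}).
\end{gather*}
\end{assumption}

\section{Main Result}

In both theorems, $C_0$ is a sufficiently large constant that depends only on the constants in the other hypotheses.

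\begin{restatable}[Main result]{theorem}{thmmain}\label{thm:main}
Let Assumption~\ref{as:data} hold and let $C_0s\le n\le d/(C_0(s+\log d))$. Run \eqref{eq:gd} with
\[
\lambda=\Theta\left(\frac{d}{n\rho\log n}\right),\qquad \eta\le O\left(\frac{\sqrt{n/(sd)}}{\lambda^3}\right),
\]
and with $\alpha=1/\mathrm{poly}(d)$ small enough that $d\lambda\alpha^2=O(\sigma)$. Then for all $\eps\in(0,1]$ and all $t\ge T(\eps)$, the training loss is at most $\eps$ and
\[
\norm{\beta^{(t)}-\beta^*}_2=O\big(\sqrt s\,\rho\log(n)\log(1/\alpha)\big)=O\big(\sqrt s\,\rho\log^2 d\big).
\]
\end{restatable}

This contains Theorem~3 of \citet{zhou2023implicit}, which is stated for the narrower range $\widetilde\Omega(s)\le n\le\widetilde O(\min\{d/s,d^{2/3}\})$ and also assumes $\min_{k\in S}|\beta^*_k|=\Omega(1)$. Their statement leaves the polynomial in $\alpha=1/\mathrm{poly}(d)$ unspecified. Their proof takes it so that $d\lambda\alpha^2=O(\sigma/\sqrt{\log d})$ (see the inductive hypothesis for Stage~2.1 in their Appendix~C), which implies our condition. Since $\lambda=O(d/\sigma)$, any inverse polynomial $\alpha\le\sigma/d$ is allowed.

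For Gaussian data, Zhou and Ge deduce a test loss of $O(\sigma\sqrt{s\log^5(d)/n})$ when $\widetilde\Omega(s^4)\le n\le\widetilde O(\sqrt d)$. With a larger $\lambda$, our lemmas improve both the rate and the range.

\begin{restatable}[Optimal rate for Gaussian data]{theorem}{thmgauss}\label{thm:gauss}
Fix $\beta^*$. Let $X$ have i.i.d.\ $N(0,1)$ entries, let $\xi\sim N(0,\sigma^2I)$ be independent of $X$, and let $C_0s\log d\le n\le d/(C_0s)$. Run \eqref{eq:gd} with
\[
\alpha\le(\sigma/d)^4,\qquad \lambda=\frac{d\,\ell}{64\sigma\sqrt{n\log d}},\qquad \eta\le\frac{n}{20d\lambda^2}.
\]
With probability at least $1-3/d$, for all $\eps\in(0,1]$ and all $t\ge T(\eps)$, the training loss is at most $\eps$ and
\[
\norm{\beta^{(t)}-\beta^*}_2=O\left(\sigma\sqrt{\frac{s\log d}{n}}+\sigma\sqrt{\frac nd}\right).
\]
\end{restatable}

In this range $s\le\sqrt d$, so the first term has the order of the minimax rate $\sigma\sqrt{s\log(d/s)/n}$ \citep{raskutti2011minimax}. The second term is incurred by every interpolator \citep{muthukumar2020harmless}.

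\section{Intuitions for the Implicit Regularization}

This section is motivation only. Under gradient flow, the updates \eqref{eq:gd} integrate to $w_k=\alpha e^{2\lambda v_k}$ and $u_k=\alpha e^{-2\lambda v_k}$. The second-order term $\theta$ of the model is then a function of the linear term:
\[
\theta_k=2\lambda\alpha^2\sinh(4\lambda v_k).
\]
For small $\alpha$, this function is nearly zero until $|v_k|$ approaches a threshold $\tau$ of order $\ell/\lambda$, and nearly vertical afterwards. Its graph therefore resembles the relation $v\in\tau\,\partial\norm{\theta}_1$.

\paragraph{A hidden Lasso problem}
Since $v$ stays in the row space of $X$, interpolation forces $v=X^\dagger(y-X\theta)$. The relation $v\in\tau\,\partial\norm{\theta}_1$ then becomes the optimality condition of
\[
\min_\theta\ \tfrac12\norm{X^\dagger(y-X\theta)}_2^2+\tau\norm{\theta}_1 .
\]
So $\theta$ acts as a Lasso estimate, and $v$ is the least $\ell_2$ norm fit of its residual.

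\paragraph{Why rough estimates suffice}
An exact subgradient satisfies $v_k\theta_k\ge\tau|\theta_k|$ and $\norm{v}_\infty\le\tau$. The Lasso analysis still works if the second bound is relaxed to $K\tau$. Because $v$ is a logarithm, this relaxed bound follows once we know that $w$ and $u$ stay below $1$. We never need to show that they approach any particular values.

\section{Proof Sketch}

We now state the three lemmas and explain how they fit together. Complete proofs are in the appendix.

\subsection{Optimization: Fitting the Labels}

The first two lemmas hold for arbitrary labels $y$, under the conditions
\begin{equation}\label{eq:cond}
\frac d2I\preceq XX^\top\preceq2dI,\qquad \norm{y}_2\le\frac{\sqrt d}{8},\qquad \alpha\le\frac12,\qquad\lambda\ge1,\qquad\eta\le\frac{n}{20d\lambda^2}.
\end{equation}
Both are proved in Appendix~\ref{app:opt}.

\begin{restatable}[Convergence]{lemma}{lemconv}\label{lem:conv}
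Under \eqref{eq:cond}, for every $t\ge0$,
\[
\norm{w^{(t)}}_\infty,\norm{u^{(t)}}_\infty\le1,\qquad
\norm{r^{(t)}}_2\le e^{-\eta dt/(2n)}\norm{y}_2,\qquad
\eta n\sum_{j<t}\norm{g^{(j)}}_2^2\le\norm{y}_2^2 .
\]
\end{restatable}

The last bound shows that the gradient flow formulas for $w$ and $u$ remain correct within a factor of $2$. This yields the relaxed subgradient condition, once the negligible entries of the second-order term are set aside in a vector $z$.

\begin{restatable}[Relaxed subgradient]{lemma}{lemalign}\label{lem:align}
Under \eqref{eq:cond}, at every iterate $Pv=v$ and $\norm{v}_\infty\le\ell/\lambda$. Moreover, for any $\tau>0$ we can write $\beta=v+\theta+z$, where
\[
v_k\theta_k\ge\tau|\theta_k|\ \text{ for all }k,\qquad \norm{z}_\infty\le\lambda\alpha^2e^{4\lambda\tau}.
\]
\end{restatable}

\subsection{Generalization: Recovering the Signal}

For $K\ge1$, consider the restricted eigenvalue condition
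\begin{equation}\label{eq:re}
\norm{Xh}_2\ge\tfrac18\sqrt n\,\norm{h}_2\qquad\text{whenever}\qquad\norm{h}_1\le4K\sqrt s\,\norm{h}_2 .
\end{equation}
The third lemma, proved in Appendix~\ref{app:gen}, does not involve gradient descent.

\begin{restatable}[Lasso bound]{lemma}{lemlasso}\label{lem:lasso}
Let $0\prec XX^\top\preceq2dI$, let \eqref{eq:re} hold for some $K\ge1$, and let $\tau>0$. Suppose that $Pv=v$, $\norm{v}_\infty\le K\tau$, and $v_k\theta_k\ge\tau|\theta_k|$ for all $k$. If $q=P(v+\theta-\beta^*)$ satisfies $\norm{q}_\infty\le\tau/2$, then
\[
\norm{v+\theta-\beta^*}_2\le\norm{q}_2+192K\sqrt s\,\tau d/n .
\]
\end{restatable}

To obtain Theorem~\ref{thm:main}, we take $\tau=1/\lambda$ and $K=\ell$. When the residual is small, $q$ is essentially $X^\dagger\xi$, whose entries are $O(n\rho/d)=O(\tau/\log n)$. Lemma~\ref{lem:lasso} then gives the stated bound (Appendix~\ref{app:main}). Theorem~\ref{thm:gauss} follows in the same way from $\tau=\ell/(4\lambda)$ and $K=4$ (Appendix~\ref{app:gauss}).

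\section{Conclusion}

We gave a short proof of the benign overfitting theorem of \citet{zhou2023implicit}. It rests on the two roles of the linear term, which absorbs the noise and also serves as an approximate dual certificate for the second-order term. The original analysis additionally shows that the signal is learned before the noise is fitted. Our argument does not recover that ordering, and shows that the bound on the test loss does not depend on knowing it.

\appendix

\section{Proof for Optimization}\label{app:opt}

\lemconv*
\begin{proof}[Proof of Lemma~\ref{lem:conv}]
We show by induction that
\[
\Phi=\max\{\norm{w}_\infty,\norm{u}_\infty\}+4\norm{r}_2/\sqrt d
\]
never exceeds $1$. Initially $\Phi=\alpha+4\norm{y}_2/\sqrt d\le1$. Suppose $\Phi\le1$ at the current iterate. Then $\norm{g}_2\le\sqrt{2d}\,\norm{r}_2/n\le d/(2n)$, so $\eta\lambda|g_k|\le1/40$ for all $k$. Expanding the squares in \eqref{eq:gd} gives the exact identity $\beta^+=\beta-\eta Dg$, where $D$ is diagonal and
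\[
D_{kk}=1+4\lambda^2\big[w_k^2(1-\eta\lambda g_k)+u_k^2(1+\eta\lambda g_k)\big],
\qquad 1+2\lambda^2(w_k^2+u_k^2)\le D_{kk}\le9\lambda^2 .
\]
Hence $r^+=(I-H)r$ with $H=\frac\eta nXDX^\top$, and $\frac{\eta d}{2n}I\preceq H\preceq I$ by \eqref{eq:cond}. Writing $N=(g^\top Dg)^{1/2}$, we get
\begin{equation}\label{eq:descent}
\norm{r^+}_2\le\Big(1-\frac{\eta d}{2n}\Big)\norm{r}_2,\qquad
\norm{r}_2^2-\norm{r^+}_2^2\ge r^\top Hr=\eta nN^2\ge\eta n\norm{g}_2^2 .
\end{equation}

Let $\Delta=2\eta\lambda\max_k\max\{|g_kw_k|,|g_ku_k|\}$ be the largest change of an entry of $w$ or $u$ in this step. The lower bound on $D$ gives $\eta N\ge\Delta/\sqrt2$ and $nN\ge\norm{X^\top r}_2\ge\sqrt{d/2}\,\norm{r}_2$. Therefore
\[
2\norm{r}_2\big(\norm{r}_2-\norm{r^+}_2\big)\ge\norm{r}_2^2-\norm{r^+}_2^2\ge(\eta N)(nN)\ge\tfrac12\Delta\sqrt d\,\norm{r}_2 .
\]
If $r\ne0$, this says $\Delta\le4(\norm{r}_2-\norm{r^+}_2)/\sqrt d$, so $\Phi^+\le\Phi$. If $r=0$, the iterate does not move. This completes the induction and proves the first claim. The other two follow by iterating and summing \eqref{eq:descent}, since $r^{(0)}=-y$.
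\end{proof}

\lemalign*
\begin{proof}[Proof of Lemma~\ref{lem:align}]
At time $t$, the vector $v=-\frac\eta n\sum_{j<t}X^\top r^{(j)}$ lies in the row space of $X$. Fix $k$ and put $c_j=-2\eta\lambda g^{(j)}_k$ for $j<t$. Then
\[
\sum_jc_j=2\lambda v_k,\qquad w_k=\alpha\prod_j(1+c_j),\qquad u_k=\alpha\prod_j(1-c_j).
\]
By Lemma~\ref{lem:conv} and \eqref{eq:cond}, $\sum_jc_j^2\le4\eta\lambda^2\norm{y}_2^2/n\le1/4$. Since $e^{c-c^2}\le1+c\le e^c$ for $|c|\le1/2$,
\begin{equation}\label{eq:link}
\tfrac\alpha2e^{2\lambda v_k}\le w_k\le\alpha e^{2\lambda v_k},\qquad
\tfrac\alpha2e^{-2\lambda v_k}\le u_k\le\alpha e^{-2\lambda v_k}.
\end{equation}
As $w_k,u_k\le1$, the lower bounds give $2\lambda|v_k|\le\log(2/\alpha)\le2\ell$.

Let $p_k=\lambda(w_k^2-u_k^2)$ and $b=\lambda\alpha^2e^{4\lambda\tau}$. Set $(\theta_k,z_k)=(0,p_k)$ if $|p_k|\le b$, and $(\theta_k,z_k)=(p_k,0)$ otherwise. If $p_k>b$, then $w_k>\alpha e^{2\lambda\tau}$, so $v_k>\tau$ by \eqref{eq:link}. If $p_k<-b$, then $u_k>\alpha e^{2\lambda\tau}$, so $v_k<-\tau$. In every case $v_k\theta_k\ge\tau|\theta_k|$ and $|z_k|\le b$.
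\end{proof}

\section{Proof for Generalization}\label{app:gen}

\lemlasso*
\begin{proof}[Proof of Lemma~\ref{lem:lasso}]
Let $h=\theta-\beta^*$, so that $Ph=q-v$. For $k\in S$ we use $|q_k-v_k|\le\frac32K\tau$. For $k\notin S$ we have $h_k=\theta_k$, and so $(q_k-v_k)h_k\le-\frac\tau2|h_k|$. Summing over $k$,
\begin{equation}\label{eq:basic}
0\le\norm{Ph}_2^2=\langle q-v,h\rangle\le\tfrac32K\tau\norm{h_S}_1-\tfrac\tau2\norm{h_{S^c}}_1 .
\end{equation}
Thus $\norm{h}_1\le(1+3K)\norm{h_S}_1\le4K\sqrt s\,\norm{h}_2$, and \eqref{eq:re} applies to $h$. Combining it with \eqref{eq:basic},
\[
\frac{n}{128d}\norm{h}_2^2\le\frac{\norm{Xh}_2^2}{2d}\le\norm{Ph}_2^2\le\tfrac32K\tau\sqrt s\,\norm{h}_2 .
\]
So $\norm{h}_2\le192K\sqrt s\,\tau d/n$. The lemma follows because $v+\theta-\beta^*=q+(I-P)h$.
\end{proof}

\section{Proof of Main Result Theorem~\ref{thm:main}}\label{app:main}

It remains to check the hypotheses of the three lemmas. Implied constants do not depend on $C_0$. We call a quantity \emph{small} if it tends to $0$ as $C_0\to\infty$, uniformly over the allowed parameters. By the range of $n$, each of $1/n$, $1/d$, $s/n$, $sn/d$ and $n\log(d)/d$ is small.

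\thmmain*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Training loss.} The bounds on $XX^\top$ in \eqref{eq:cond} hold because $n/d$ is small. By RIP and the bound on $\norm{\xi}_2$, we have $\norm{y}_2=O(\sqrt{sn})\le\min\{n,\sqrt d/8\}$. The quantity
\[
\frac{\sqrt{d/n}}{\lambda}=O\left(\log(n)\Big(\sqrt{\frac{\log d}{d}}+\frac nd\Big)\right)
\]
is small. Hence $\lambda\ge1$ and $\eta\lambda^2d/n=O(\sqrt{d/n}/\lambda)\le1/20$. Also $\alpha^2=O(\sigma/d)$ is small, so $\alpha\le1/2$ and $\ell\ge1$. Thus \eqref{eq:cond} holds. Fix $t\ge T(\eps)$. Lemma~\ref{lem:conv} gives $\norm{r}_2\le(\alpha\eps/n)^2\,n\le\alpha^2\eps$, so $L\le\eps$ and $\norm{r}_2=O(\sigma)$.

\emph{Restricted eigenvalue.} Take $K=\ell=O(\log d)$. By RIP, each $2\times2$ principal submatrix of $X^\top X/n-I$ has operator norm at most $\delta$, so all entries are at most $\delta$ in absolute value. For $h$ as in \eqref{eq:re},
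\[
\norm{Xh}_2^2/n\ge\norm{h}_2^2-\delta\norm{h}_1^2\ge(1-16\delta s\ell^2)\norm{h}_2^2 .
\]
Since $\delta s\ell^2=O(1/\log d)$ is small, \eqref{eq:re} holds.

\emph{Noise.} Apply Lemma~\ref{lem:align} with $\tau=1/\lambda$. It gives $\norm{v}_\infty\le K\tau$ and $\norm{z}_\infty\le e^4\lambda\alpha^2=O(\sigma/d)$. Put $\zeta=r-Xz$, so that $X(v+\theta-\beta^*)=\xi+\zeta$. The vector $q$ of Lemma~\ref{lem:lasso} is then $q=X^\dagger(\xi+\zeta)$, and the bounds on $XX^\top$ give
\begin{equation}\label{eq:small}
\norm{z}_2=O(\sigma/\sqrt d),\qquad\norm{\zeta}_2=O(\sigma),\qquad\norm{q}_2=O(\sigma\sqrt{n/d}).
\end{equation}
To bound the entries of $q$, write $q=(X^\top\xi+X^\top a)/d$, where
\[
a=\big(d(XX^\top)^{-1}-I\big)\xi+d(XX^\top)^{-1}\zeta .
\]
Assumption~\ref{as:data} gives $\norm{a}_2=O(\sigma n/\sqrt d+\sigma)=O(\sqrt n\,\rho)$, and hence
\[
\norm{q}_\infty=O\left(\frac{\sigma\sqrt{n\log d}+\sqrt n\,\norm{a}_2}{d}\right)=O\Big(\frac{n\rho}{d}\Big)=O\Big(\frac{\tau}{\log n}\Big)\le\frac\tau2 .
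\]

\emph{Test loss.} Lemma~\ref{lem:lasso} now applies. Together with \eqref{eq:small}, it yields
\[
\norm{\beta-\beta^*}_2\le\norm{z}_2+\norm{q}_2+192\,\ell\sqrt s\,\frac{d}{n\lambda}=O\big(\sqrt s\,\rho\,\ell\log n\big).\qedhere
\]
\end{proof}

\section{Proof for Gaussian Data}\label{app:gauss}

This section is not needed for Theorem~\ref{thm:main}. It uses three standard facts, the first two about an $n\times d$ matrix $X$ with i.i.d.\ $N(0,1)$ entries and $n\le d$.
\begin{enumerate}
\item With probability at least $1-2e^{-n/2}$, all $n$ singular values of $X$ lie within $2\sqrt n$ of $\sqrt d$ \citep[Corollary~5.35]{vershynin2012introduction}.
\item For universal constants $c,c'>0$, with probability at least $1-c'e^{-cn}$, every $h\in\R^d$ satisfies $\norm{Xh}_2/\sqrt n\ge\frac14\norm{h}_2-9\sqrt{\log(d)/n}\,\norm{h}_1$ \citep[Theorem~1]{raskutti2010restricted}.
\item A $\chi^2_n$ variable exceeds $2n$ with probability at most $e^{-n/8}$, by the Chernoff bound.
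\end{enumerate}

\thmgauss*
\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Apply the third fact to each column of $X$, to $\xi$, and to $y\sim N(0,(\norm{\beta^*}_2^2+\sigma^2)I)$. For large $C_0$, these events and those in the first two facts hold together with probability at least $1-1/d$. They give \eqref{eq:re} with $K=4$, the bounds on $XX^\top$ in \eqref{eq:cond}, $\norm{\xi}_2=O(\sigma\sqrt n)$, and $\norm{y}_2=O(\sqrt{sn})\le\min\{n,\sqrt d/8\}$. They also show that each row of $X^\dagger$ has norm at most $(2/d)\sqrt{2n}\le3\sqrt n/d$. The rest of \eqref{eq:cond} holds by the choice of parameters. As before, Lemma~\ref{lem:conv} gives $L\le\eps$ and $\norm{r}_2\le\alpha^2\le\sigma$ for $t\ge T(\eps)$.

Apply Lemma~\ref{lem:align} with $\tau=\ell/(4\lambda)=16\sigma\sqrt{n\log d}/d$. Then $\norm{v}_\infty\le4\tau$. Since $\ell\sqrt\alpha\le1$, we also have $\norm{z}_\infty\le\lambda\alpha\le(d/\sigma)\sqrt\alpha\le\sigma/d$. So again $q=X^\dagger(\xi+\zeta)$ with $\zeta=r-Xz$, and \eqref{eq:small} holds.

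Condition on any $X$ that satisfies the bound on the rows of $X^\dagger$. Each entry of $X^\dagger\xi$ is then a centered Gaussian with standard deviation at most $3\sigma\sqrt n/d$. By a union bound, $\norm{X^\dagger\xi}_\infty\le6\sigma\sqrt{n\log d}/d=3\tau/8$ except with probability $2/d$. This event does not depend on $t$. Moreover, $\norm{X^\dagger\zeta}_\infty=O(\sigma\sqrt n/d)\le\tau/8$. Thus $\norm{q}_\infty\le\tau/2$, and Lemma~\ref{lem:lasso} gives
\[
\norm{\beta-\beta^*}_2\le\norm{z}_2+\norm{q}_2+768\sqrt s\,\frac{\tau d}{n}=O\left(\sigma\sqrt{\frac nd}+\sigma\sqrt{\frac{s\log d}{n}}\right).\qedhere
\]
\end{proof}

\end{document}
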